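# Learning of Finite Unions of Term Trees with Repeated Variables from Equivalence and Subset Queries over an Infinite Alphabet

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A term tree is an ordered tree pattern whose variables may stand at internal edges and are replaced by arbitrary trees. Matsumoto et al. proved that, over an infinite alphabet, finite unions of term trees without repeated variables are learnable in polynomial time from *Equivalence* and *Restricted Subset* queries. We determine the cost of repetition in this model, in which the alphabet is infinite and a deterministic learner uses finite sets of term trees as hypotheses. Let $m$ be the number of target term trees and $n$ the maximum size of counterexamples. If each target term tree has at most $r$ variable labels that occur more than $k$ times, for fixed $r$ and $k$, then the union is learnable in polynomial time with $O(mn^{2r})$ *Equivalence* queries. Conversely, every class defined by bounds on variable frequencies that is learnable in polynomial time satisfies such a restriction. Without any restriction, finite unions are learnable in time $m^2 2^{O(\sqrt{n\log n})}$. The order of the exponent is optimal, even for a single term tree and even if *Membership* queries are added. The same dichotomy and subexponential bounds hold for unions of non-erasing string patterns.

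***key words:*** *exact learning, term tree, repeated variable, pattern language, defect theorem*

## 1. Introduction

A template for HTML or XML documents often uses one unknown component in several places. For example, the same unspecified wrapper may surround both the heading and the footer of a page. A *term tree* describes such a template. It is a rooted ordered tree whose edges carry edge labels or variable labels, and all edges with the same variable label are replaced by copies of the same tree. A finite set of term trees describes documents drawn from several templates.

A term tree is *linear* if no variable label is repeated. Matsumoto, Shoudai, Uchida, Miyahara and Suzuki [16] showed that, over an infinite alphabet, unions of $m$ linear term trees are learnable with $m+1$ *Equivalence* queries and $2mn^2$ *Restricted Subset* queries in Angluin's model [3]. For repeated variables they gave an algorithm that needs *Superset* queries [17]. This leaves the question of what the queries of [16] can achieve without linearity.

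We answer this question. Let $\mathcal{OTF}_\Lambda$ be the class of all finite sets of term trees over an infinite alphabet $\Lambda$. Let $\mathcal{OTF}_\Lambda(r,k)$ be the subclass in which each term tree has at most $r$ variable labels occurring more than $k$ times. The linear case is $r=0$, $k=1$. By analogy with Hirsch's citation index, the *index* of a term tree is the largest $h$ such that $h$ of its variable labels occur at least $h$ times each. For deterministic learners whose hypotheses are arbitrary finite sets of term trees, we prove the following.

1. For fixed $r$ and $k$, the class $\mathcal{OTF}_\Lambda(r,k)$ is learnable in polynomial time with hypotheses of $O(mn^{2r})$ term trees (Theorem 1). No learner with polynomially many queries can lower the exponent $2r$ (Theorem 3).
2. The whole class $\mathcal{OTF}_\Lambda$ is learnable in time $m^2 2^{O(\sqrt{n\log n})}$ (Theorem 2). A single term tree already requires $2^{\Omega(\sqrt{n\log n})}$ queries or a hypothesis with that many term trees (Theorem 4).
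3. For a class of term trees defined by bounds on variable frequencies, finite unions are learnable in polynomial time if and only if the index is bounded (Corollary 1).

The lower bounds use no complexity assumption and allow *Membership* and *Subset* queries. Results 2 and 3 also hold for Angluin's string patterns [2] (Corollary 2).

The algorithm of [16] turns each counterexample into a member of the target. With frequent variables this fails, since a substituted tree may look exactly like the constant part around it. Our learner accepts partial generalizations, and we bound how many of them can arise. It writes trees as bracket words and compares words of equal length position by position, even when the trees have different shapes. This reduces exponentially many shapes to polynomially many vectors of lengths. The comparison loses the matching of brackets, and the main step, Lemma 5, controls this loss. It shows that, after suitable generalizations, the trees substituted for $r$ frequent variables contain at most $8r$ distinct variable labels.

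As for earlier work, Arimura, Ishizaka and Shinohara [5] learn unions of first-order terms with arbitrary repetition, using Plotkin's least general generalization [18]. Their variables replace whole subtrees, so their class is incomparable with $\mathcal{OTF}_\Lambda(r,k)$. Arimura, Sakamoto and Arikawa [6] learn unions of gapped tree patterns without repetition, and single such patterns with repeated subtree variables. For a single string pattern, Marron [14] and Matsumoto and Shinohara [15] study learning from one positive example and *Membership* queries. The upper bound in [15] depends on variable frequency and is the closest precedent for our treatment of infrequent variables. Kearns and Pitt [11] use unions as hypotheses to learn one pattern with boundedly many variables under product distributions. Goldman and Kwek [9] learn unions of a constant number of one-variable patterns, or of patterns with fixed substitution lengths. Positionwise comparison of strings is used by Lange and Wiehagen [12]. Lemma 5 builds on the idea of the defect theorem for words [7]; see [13] for other defect theorems on trees.

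On the negative side, Angluin's exponential bound for string patterns [3] allows only single patterns as hypotheses. The bounds in [16], [17] withhold counterexamples to *Equivalence* queries. Amoth, Cull and Tadepalli [1] prove hardness for unordered tree patterns. Our adversary follows the method of approximate fingerprints [4].

Section 2 fixes the notation and the model. Section 3 presents the learning algorithms, and Sect. 4 proves the lower bounds and the dichotomy.

## 2. Preliminaries

The length of a word $w$ is $\mathrm{len}(w)$, and its $i$-th letter is $w_i$. Logarithms are to base 2.

### 2.1 Term Trees and Term Tree Languages

Let $\Lambda$ be an effectively enumerable set of *edge labels*, and let $X$ be a disjoint infinite set of *variable labels*. Unless stated otherwise, $\Lambda$ is infinite. Each label $\ell\in\Lambda\cup X$ gives an *opening letter* $\ell$ and a *closing letter* $\bar\ell$. These letters are *constant* if $\ell\in\Lambda$. We identify an edge-labeled rooted ordered tree with the word read in a depth-first traversal, and write $\ell(w)$ for $\ell w\bar\ell$.

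**Definition 1:** A *term tree* is a word $t=\ell_1(w^1)\cdots\ell_d(w^d)$, where $d\ge1$ and each $w^i$ is empty or a term tree. An *edge* is a matched pair of positions, whatever its label. The *size* $|t|$ is the number of edges, and $\mathrm{var}(t)$ is the number of distinct variable labels. The *frequency* of a variable label is the number of edges carrying it. A term tree is *ground* if $\mathrm{var}(t)=0$.

**Definition 2:** A *context* is a pair $(u,v)$ of words such that $uv$ is a term tree, $u$ ends with an opening letter, and $v$ begins with a closing letter. These two letters form a leaf edge of $uv$, called the *port edge*. A *substitution* is a morphism $\theta$ of words that fixes the constant letters and for which $\theta[x]=(\theta(x),\theta(\bar x))$ is a context for every variable label $x$.

This is the replacement operation of [16], [17]; the lower end of the port edge is identified with the child port of the variable. When we write $t=\theta(p)$, we consider $\theta$ only on the letters of $p$.

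We write $t\preceq p$ if $t=\theta(p)$ for some substitution $\theta$. This relation is transitive. We write $t\equiv p$ if the two differ by a bijective renaming of variable labels. The *language* $L(p)$ is the set of ground $t$ with $t\preceq p$, and $L(S)=\bigcup_{p\in S}L(p)$.

The compactness lemma of [16] extends to repeated variables.

**Lemma 1:** For a finite set $S$ of term trees, $L(t)\subseteq L(S)$ if and only if $t\preceq p$ for some $p\in S$.

*Proof.* The if part follows from transitivity. For the converse, replace the variable labels of $t$ by distinct edge labels occurring in neither $t$ nor $S$. The resulting tree is $\theta(p)$ for some $p\in S$. Undoing the replacement inside $\theta$ gives $t\preceq p$. $\square$

Put $\Phi(t)=2|t|-\mathrm{var}(t)$, so that $1\le\Phi(t)\le2|t|$.

**Lemma 2:** If $t\preceq q$, then $|q|\le|t|$ and $\Phi(q)\le\Phi(t)$. If moreover $\Phi(q)=\Phi(t)$, then $q\equiv t$.

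*Proof.* Let $t=\theta(q)$, let $d=|t|-|q|$, and let $d_x$ be the number of edges of $\theta[x]$. Then $d\ge\sum_x(d_x-1)\ge0$ and $\mathrm{var}(t)\le\sum_xd_x\le\mathrm{var}(q)+d$. Hence $\Phi(t)-\Phi(q)\ge d$. If $\Phi(t)=\Phi(q)$, then $d=0$ and $\mathrm{var}(t)=\mathrm{var}(q)$, so $\theta$ is a renaming. $\square$

### 2.2 Learning Model

The *target* is a finite set $\mathcal T_*$ of $m$ term trees. Below, $S$ is any finite set of term trees.

1. A *Membership* query asks whether a ground tree belongs to $L(\mathcal T_*)$.
2. A *Restricted Subset* query asks whether $L(S)\subseteq L(\mathcal T_*)$. A *Subset* query also returns a tree in $L(S)\setminus L(\mathcal T_*)$ when the answer is no.
3. An *Equivalence* query asks whether $L(S)=L(\mathcal T_*)$, and returns a tree in the symmetric difference when the answer is no. We call $S$ the *hypothesis*.

A learner is deterministic and must halt with a correct hypothesis. Its output counts as its last *Equivalence* query. As usual, resource bounds must hold at every moment of the run, with $n$ the maximum size of the counterexamples to *Equivalence* queries received so far. Answers to *Subset* queries do not count toward $n$, since a learner could make them as large as it liked. *Polynomial time* means polynomial in $n$ and the total size of the target, with each label counted as one symbol.

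## 3. Learning Finite Unions of Term Tree Languages with Repeated Variables

The algorithm *LEARN_REPEATED* of Fig. 1 and a variant of it give the following two theorems.

**Theorem 1:** Let $\Lambda$ be infinite, and fix $r\ge0$ and $k\ge1$. Every $\mathcal T_*\in\mathcal{OTF}_\Lambda(r,k)$ is exactly identified in polynomial time with at most
$$(16r+1)!\;m\,(2n)^{2r}+1$$
*Equivalence* queries and $O(m^2n^{6r+k+1})$ *Restricted Subset* queries. Each hypothesis has $O(mn^{2r})$ term trees.

**Theorem 2:** Let $\Lambda$ be infinite. Every $\mathcal T_*\in\mathcal{OTF}_\Lambda$ is exactly identified from *Equivalence* and *Restricted Subset* queries in time $m^22^{O(\sqrt{n\log n})}$.

```
Algorithm LEARN_REPEATED
begin
1  H := ∅;  G := ∅;  i := 0;
2  while the Equivalence query on H ∪ G returns a tree t do begin
3     while t has a candidate q such that Φ(q) < Φ(t) and
            the Restricted Subset query on {q} returns yes do
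4        t := q;
5     H := H ∪ {t};  i := i + 1;
6     if the Restricted Subset query on {e_i} returns yes then
7        G := G ∪ {e_i}
8  end;
9  output H ∪ G
end
```

**Fig. 1** The learning algorithm. Candidates are described in Definition 4.

Here $e_1,e_2,\dots$ lists all term trees, possibly with repetitions, and $e_i$ is computable in time polynomial in $i$. Slowing down the enumeration, we may assume that each step of it takes time $O(\log i)$. Lines 6 and 7 only ensure termination when the counterexamples grow without bound.

**Definition 3:** Let $t$ be a term tree, and let $s$ be any word of the same length, possibly containing additional letters. The *overlay* $t\otimes s$ is obtained by relabeling the edges of $t$ as follows. An edge with label $\ell$ and positions $i<j$ keeps its label if $\ell\in\Lambda$ and $(s_i,s_j)=(\ell,\bar\ell)$. Otherwise it receives a variable label determined by the triple $(\ell,s_i,s_j)$, with distinct labels for distinct triples.

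**Definition 4:** The *candidates* of $t$ are the following term trees.

1. *Splits.* Choose between 1 and $k$ edges with a common label, and give them one new variable label.

2. *Contractions.* Delete all letters $y,\bar y$ for a variable label $y$. The result $q$ is a candidate if $t$ is recovered from $q$ by replacing some variable label $z$ with one of the contexts
$$(yz,\ \bar z\bar y),\qquad(y\bar yz,\ \bar z),\qquad(z,\ \bar zy\bar y).$$
These are the three operations of [16], applied at all occurrences at once.

3. *Overlays with hypotheses.* Take $t\otimes s$ for any $s\in H$ of the same length as $t$.

4. *Overlays with factorizations.* Choose a set $W$ of at most $2r$ nonempty factors of the word $t$. Let $A$ be the set of letters of $t$ that are constant or occur in no word of $W$. Start with $Z=W\cup A$. While $Z$ contains words $u$ and $uw$ with $w$ nonempty, replace $uw$ by $w$, making choices by a fixed rule. At the end no word of $Z$ is a proper prefix of another, so every word has at most one factorization over $Z$. If $t\in Z^*$, form a word $s$ from its factorization: keep the factors of length 1, and replace each longer factor $f$ by the new letters $(f,1)\cdots(f,\mathrm{len}(f))$. Take $t\otimes s$.

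Each replacement in item 4 shortens the total length of $Z$, does not increase $|Z|$, and preserves $W\cup A\subseteq Z^*$. In particular,
$$A\subseteq Z,\qquad|Z\setminus A|\le2r,\tag{1}$$
and every word of $Z$ is a suffix of a word of $W\cup A$.

Every candidate $q$ satisfies $t\preceq q$ and is computable in polynomial time. If $|t|\le n$, the four kinds of candidates number at most $n^k$, $n$, $|H|$ and $(2n)^{4r}$, respectively.

A *letter map* is a morphism that sends letters to letters and fixes the constant letters. It need not respect the matching of brackets.

**Lemma 3:**

(a) Let $t=\theta(p)$ and $s=\eta(p)$, where $\theta$ is a substitution and $\eta$ is any morphism fixing the constant letters. If $\mathrm{len}(\eta(\alpha))=\mathrm{len}(\theta(\alpha))$ for every letter $\alpha$ of $p$, then $t\otimes s\preceq p$.

(b) If $t\otimes s\equiv t$, then $s=\varphi(t)$ for a letter map $\varphi$.

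*Proof.* (a) Each position of $p$ gives rise to the same interval of positions in $t$ and in $s$. Thus the constant edges of $p$ keep their labels in $t\otimes s$. Every other edge of $t$ is a copy of an edge $e$ of some context $\theta[x]$. The two letters of $s$ at such a copy lie at fixed offsets in $\eta(x)$ or $\eta(\bar x)$, so they depend only on $e$. Hence all copies of $e$ receive the same label. Giving $e$ this label in $\theta[x]$, for every $e$, yields a substitution $\theta'$ with $\theta'(p)=t\otimes s$.

(b) Since $\mathrm{var}(t\otimes s)=\mathrm{var}(t)$, every constant edge keeps its label, and all edges with a given variable label have the same triple. Thus $s_i$ depends only on $t_i$, and $s_i=t_i$ when $t_i$ is constant. $\square$

We now study a term tree $t$ at the moment it is added to $H$. The loop of lines 3–4 has ended, so Lemma 2 gives:

$$\text{if }q\text{ is a candidate of }t\text{ and }q\preceq p\text{ for some }p\in\mathcal T_*,\text{ then }q\equiv t.\tag{2}$$

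A variable label of $p$ is *light* if its frequency is at most $k$, and *heavy* otherwise. The next lemma uses only splits and contractions.

**Lemma 4:** Let $t\in H$ and $t=\theta(p)$ with $p\in\mathcal T_*$, and let $x$ be light in $p$. Then $\theta[x]$ consists of one edge. Its label is a variable label that occurs in no other context of $\theta$.

*Proof.* Let $e$ be an edge of $\theta[x]$, and obtain $\theta'$ by giving $e$ a new variable label. Then $\theta'(p)$ is a split of $t$. By (2), it has as many variable labels as $t$. Hence the old label of $e$ is a variable label carried by no other edge of any context of $\theta$.

Suppose that $\theta[x]$ has at least two edges. Choose a leaf edge of it, other than the port edge if possible. If this edge has a sibling, then the context has at least two leaves, so the chosen edge is not the port edge. In that case let $y$ be its label and $z$ the label of an adjacent sibling. If it has no sibling, let $z$ be its label and $y$ the label of its parent edge.

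In both cases $y$ does not label the port edge, so deleting $y,\bar y$ from $\theta[x]$ leaves a context. Let $\theta''$ be the resulting substitution. All occurrences of $y$ and $z$ in $t$ lie in copies of $\theta[x]$, so $\theta''(p)$ is a contraction of $t$. It is smaller than $t$, contrary to (2). $\square$

The contexts of heavy labels may remain large. The next lemma shows that they contain few variable labels.

**Lemma 5:** Let $t\in H$ and $t=\theta(p)$, where $p\in\mathcal T_*$ has at most $r$ heavy labels. Let $Y$ be the set of variable labels occurring in the contexts $\theta[x]$ with $x$ heavy. Then $|Y|\le8r$.

*Proof.* Apply item 4 of Definition 4 to $W=\{\theta(x),\theta(\bar x)\mid x\text{ heavy}\}$. The letters of $t$ outside $A$ are exactly the letters $y,\bar y$ with $y\in Y$. Call them *$Y$-letters*.

By Lemma 4, $\theta(\alpha)\in W\cup A\subseteq Z^*$ for every letter $\alpha$ of $p$. Therefore $t\in Z^*$, and its unique factorization is the concatenation of those of the words $\theta(\alpha)$. The word $s$ of item 4 is thus $\eta(p)$ for a morphism $\eta$ as in Lemma 3(a). By (2) and Lemma 3, $s=\varphi(t)$ for a letter map $\varphi$.

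Call a word of $Z\setminus A$ a *block* if it is used in the factorization of $t$. By (1), the number $b$ of blocks is at most $2r$. A block of length 1 is a $Y$-letter. A longer block is a suffix of a word of $W$, and it contains no constant letter because $\varphi$ fixes constant letters. So blocks consist of $Y$-letters.

For a $Y$-letter $\alpha$, the letter $\varphi(\alpha)$ records a block and an offset. Hence $\alpha$ has exactly one place in exactly one block. Write $\alpha\to\beta$ if $\alpha\beta$ is a factor of a block. In that case every $\alpha$ in $t$ is followed by $\beta$, every $\beta$ is preceded by $\alpha$, and each such pair lies within the image of a single letter of $p$.

We claim that none of the following holds for $y,z\in Y$:

- (i) $y\to z$ and $\bar z\to\bar y$;
- (ii) $y\to\bar y\to z$;
- (iii) $\bar z\to y\to\bar y$.

In each case $y\ne z$, since no letter occurs twice in a block, and deleting $y,\bar y$ from $t$ gives a contraction $q$. In each case the letter $y$ has a successor in its block, so no word $\theta(x)$ ends with $y$. Thus $y$ labels no port edge, and deleting $y,\bar y$ from the contexts of $\theta$ leaves a substitution. This gives $q\preceq p$, contrary to (2), and proves the claim.

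A *valley* is a pair $\alpha\to\beta$ with $\alpha$ closing and $\beta$ opening. Suppose that a block has two valleys. Between them, an opening letter is directly followed by a closing letter, so the block has a factor $\alpha y\bar y\beta$. If $\beta$ is opening, then (ii) holds. If $\alpha$ is closing, then (iii) holds. Otherwise the factor is $wy\bar y\bar w$ for some $w\in Y$, and (i) holds for $w$ and $y$. Hence each block has at most one valley.

Finally, let $z\in Y$. Suppose that $y\to z$ and $\bar z\to\bar w$ for some $y,w\in Y$. Then each edge labeled $z$ is the first child of an edge labeled $y$ and the last child of an edge labeled $w$. So $y=w$, and (i) holds. Therefore $z$ begins a block or ends a valley, or else $\bar z$ ends a block or begins a valley. Each of these four possibilities holds for at most $b$ labels. Thus $|Y|\le4b\le8r$. $\square$

Next we compare different members of $H$.

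**Lemma 6:**

(a) The algorithm halts. The members of $H$ are pairwise inequivalent under $\equiv$, and each $t\in H$ satisfies $|t|\le n$ and $t\preceq p$ for some $p\in\mathcal T_*$.

(b) Let $s=\theta_s(p)$ be added to $H$ before $t=\theta_t(p)$, where $p\in\mathcal T_*$. If $\mathrm{len}(\theta_s(\alpha))=\mathrm{len}(\theta_t(\alpha))$ for all letters $\alpha$ of $p$, then $s=\varphi(t)$ for a letter map $\varphi$.

*Proof.* (a) By induction, $L(H\cup G)\subseteq L(\mathcal T_*)$ always holds. So each counterexample $T$ lies in $L(\mathcal T_*)\setminus L(H)$. The term tree $t$ obtained from it satisfies $T\preceq t$, and is therefore not equivalent to an earlier member. Lemmas 1 and 2 give the other properties of $t$. If the algorithm did not halt, then eventually $\mathcal T_*\subseteq G$, and the next *Equivalence* query would return yes.

(b) The overlay $t\otimes s$ is a candidate of $t$. Apply Lemma 3(a), then (2), then Lemma 3(b). $\square$

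*Proof of Theorem 1.* For each $t\in H$, fix $p\in\mathcal T_*$ and $\theta_t$ with $t=\theta_t(p)$. Let $Y_t$ be the set given by Lemma 5. The *type* of $t$ consists of $p$ and the lengths of $\theta_t(x)$ and $\theta_t(\bar x)$ for all heavy $x$. There are at most $m(2n)^{2r}$ types.

Consider the members of $H$ with a given type and a given value $|Y_t|=v$. Let $t$ be the last of them, and let $s$ be another. By Lemma 4, the images of light letters have length 1. So Lemma 6(b) gives $s=\varphi(t)$ for a letter map $\varphi$.

Again by Lemma 4, both $\mathrm{var}(s)$ and $\mathrm{var}(t)$ equal $v$ plus the number of light labels of $p$. Every nonconstant letter of $s$ is the image of a nonconstant letter of $t$, so $\varphi$ is a bijection between these two sets of letters. It sends $\theta_t(\alpha)$ to $\theta_s(\alpha)$ for each light letter $\alpha$, because they occupy the same positions.

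Rename the variable labels of $s$ so that $\theta_s$ and $\theta_t$ agree on light letters and $Y_s=Y_t$. Then $s$ is obtained from $t$ by permuting the $2v$ letters $y,\bar y$ with $y\in Y_t$. By Lemma 6(a), at most $(2v)!$ members of $H$ have the given type and the given $v$. Lemma 5 now gives
$$|H|\le m(2n)^{2r}\sum_{v=0}^{8r}(2v)!\le(16r+1)!\;m\,(2n)^{2r}.$$

At most $|H|+1$ *Equivalence* queries have been asked at any moment, and $|G|\le|H|$. For each counterexample, the candidates are scanned at most $2n$ times, since $\Phi$ decreases at every execution of line 4. The number of *Restricted Subset* queries is therefore
$$O\bigl(mn^{2r}\cdot n\cdot(n^k+mn^{2r}+n^{4r})\bigr)=O(m^2n^{6r+k+1}).$$
Each query is prepared in polynomial time. $\square$

*Proof of Theorem 2.* Put $\kappa(\nu)=\lceil\sqrt{\nu/\log(2\nu)}\,\rceil$. Run the algorithm without item 4 of Definition 4, and use $k=\kappa(|t|)$ for the splits of the current $t$. Lemmas 3, 4 and 6 remain valid, with lightness for $t\in H$ defined by $\kappa(|t|)$.

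Let $t=\theta_t(p)\in H$ and $\nu=|t|$. Each edge in the context of a heavy label has more than $\kappa(\nu)$ copies in $t$. So these contexts have at most $\nu/\kappa(\nu)\le\sqrt{n\log(2n)}$ edges in total.

Now let the *type* of $t$ consist of $p$, $\nu$, and the shapes of these contexts, that is, the contexts with their labels erased. The list of shapes can be written with two brackets, a port mark and a separator, using at most four symbols per edge. Hence there are $m2^{O(\sqrt{n\log n})}$ types.

Let $s$ precede $t$ and have the same type. By Lemmas 4 and 6, $s=\varphi(t)$ for a letter map $\varphi$. The trees $s$ and $t$ have the same shape, so $\varphi$ sends the two letters of each edge to the two letters of the corresponding edge. Thus $\varphi$ is a substitution and $s\preceq t$. Since $s\not\equiv t$, Lemma 2 gives $\Phi(t)<\Phi(s)$. Each type therefore has at most $2n$ members, and $|H|\le m2^{O(\sqrt{n\log n})}$.

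A term tree of size $\nu\le n$ has at most $\nu^{\kappa(\nu)}+\nu+|H|$ candidates, and $\nu^{\kappa(\nu)}=2^{O(\sqrt{n\log n})}$. There are at most $2n$ scans per counterexample, so the time bound follows. $\square$

If the learner can name arbitrarily many edge labels that do not occur in the target, the proof of Lemma 1 replaces each of our *Restricted Subset* queries by one *Membership* query.

## 4. Hardness Results on Learnability

In Lemma 7 and Theorems 3 and 4, $\Lambda$ is any nonempty alphabet, finite or infinite, and $a\in\Lambda$.

**Definition 5:** A family $\mathcal P$ of term trees *forces $Q$ queries or $M$ term trees at size $n$* if the following holds for every learner that identifies each target $\{p\}$, $p\in\mathcal P$, from *Equivalence*, *Subset* and *Membership* queries. For some $p\in\mathcal P$ with $|p|\le n$ and some correct answers, the learner asks $Q$ queries or presents a hypothesis with at least $M$ term trees, while all counterexamples to its earlier *Equivalence* queries have size at most $n$.

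Such a learner needs time at least $\min(Q,M)$.

**Lemma 7:** Let $(p_c)_{c\in C}$ be a finite nonempty family of term trees, $F$ a set of ground trees, and $Q,M$ positive integers. Suppose that

- (a) $F\subseteq L(p_c)$ for every $c$;
- (b) each ground tree outside $F$ belongs to $L(p_c)$ for at most $|C|/Q$ indices $c$;
- (c) all trees in $F$ have height at most 4, and at least $M$ of them have size at most $n/5$.

Then the family forces $Q$ queries or $M$ term trees at size $n$.

*Proof.* Let $F_0\subseteq F$ consist of $M$ trees of size at most $n/5$. By (a), $|p_c|\le n/5$ for all $c$.

We first show that, whenever $|S|<M$, the sets $L(S)$ and $F$ differ on a tree of size at most $n$. This is clear if $F_0\not\subseteq L(S)$. Otherwise some $g\in S$ generates two trees of $F_0$. Then $g$ has a variable and $|g|\le n/5$. Substituting a path of five edges for every variable label gives a tree in $L(S)$ of size at most $n$ and height at least 5. This tree is not in $F$.

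Answer all queries as if the target language were $F$, using such small counterexamples for *Equivalence* queries. Stop when the learner asks its $Q$-th query or presents a hypothesis with at least $M$ term trees.

By (a), an answer can be incorrect for $p_c$ only if it declares a particular tree outside $F$ to be negative while that tree lies in $L(p_c)$. By (b), each answer is incorrect for at most $|C|/Q$ indices. Fewer than $Q$ answers are given, so all of them are correct for some $p_c$. No *Equivalence* query is answered yes. Since the learner identifies $\{p_c\}$, it must reach the stopping point. $\square$

Both constructions below use the following notation. Let $o=a()$ be a leaf edge. For term trees $w^1,\dots,w^d$, the *list* with these entries is $a(w^1)\cdots a(w^d)$. A list determines its entries, and substitutions act entry by entry.

The *header* of a variable label $x$ is the pair of entries $x()$ and $x(o)$. If $\theta[x]=(u,v)$, their images are $uv$ and $uov$. The longest common prefix of these words is $u$, because $v$ begins with a closing letter. So the image of the header determines $\theta[x]$.

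**Theorem 3:** Let $r,d,N\ge1$. The term trees with $r$ variable labels, each of frequency $d+2$, force $(N+1)^d$ queries or $N^{2r}$ term trees at size $n=15r(d+2)N$.

*Proof.* For $c\in\{0,\dots,N\}^{r\times d}$, let $p_c$ be the list consisting of the headers of $x_1,\dots,x_r$, followed in a fixed order by the entries
$$o^{c_{ij}}\;x_i()\;o^{N-c_{ij}}\qquad(1\le i\le r,\ 1\le j\le d).$$
Call a ground substitution $\theta$ *good* if every $\theta(x_i())$ is a power of $o$. For good $\theta$, the tree $\theta(p_c)$ does not depend on $c$. Let $F$ be the set of these trees. Then (a) of Lemma 7 holds.

Let $T=\theta(p_c)\notin F$. The headers determine $\theta$ from $T$ alone, and $\theta$ is not good. So for some $i$, the root of $\theta(x_i())$ has a branch different from $o$. The position of the first such branch in entry $(i,j)$ of $T$ determines $c_{ij}$. Thus $T$ determines $d$ coordinates of $c$, and (b) holds with $Q=(N+1)^d$.

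The trees of $F$ have height 3. Choosing each $\theta[x_i]$ among the contexts $(o^ea,\ \bar ao^f)$ with $0\le e,f<N$ gives $N^{2r}$ distinct trees of $F$. Each of their $r(d+2)$ entries, together with the edge above it, has at most $3N$ edges. So (c) holds. $\square$

The class $\mathcal{OTF}_\Lambda(r,k)$ contains these targets for every $d$. Given a learner with polynomially many queries, choose $d$ above the degree of its query bound. Theorem 3 then shows that it uses hypotheses with $\Omega(n^{2r})$ term trees, already for $m=1$. So the exponent $2r$ in the hypothesis size of Theorem 1 is optimal.

**Theorem 4:** There is a constant $\gamma>0$ such that, for all sufficiently large $n$, the family of all term trees forces at least $2^{\gamma\sqrt{n\log n}}$ queries or at least $2^{\gamma\sqrt{n\log n}}$ term trees at size $n$.

*Proof.* Choose a prime $\pi$ between $\sqrt{n\log n}$ and $2\sqrt{n\log n}$, and put $d=\lfloor n/(80\pi)\rfloor$. For large $n$ we have $d\ge1$. Define
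$$w^0=a(a(o)),\qquad w^i=x_i(y_i())\quad(1\le i<\pi).$$
For $c\in\{0,\dots,\pi-1\}^d$, let $p_c$ be the following list. It begins with the headers of all $x_i$ and $y_i$. Then, for $j=1,\dots,d$, it has the $\pi$ entries
$$w^{c_j},\ w^{c_j+1},\ \dots,\ w^{c_j+\pi-1},$$
where superscripts are indices modulo $\pi$.

Call a ground substitution $\theta$ *good* if $\theta(w^i)=w^0$ for every $i$. For good $\theta$, the tree $\theta(p_c)$ does not depend on $c$. Let $F$ be the set of these trees. Then (a) holds.

The tree $w^0$ is a path of three edges. So $\theta$ is good exactly when, for every $i$, the contexts $\theta[x_i]$ and $\theta[y_i]$ are $a$-labeled paths of lengths 1 and 2, in either order. Thus $|F|=2^{\pi-1}$. Each tree of $F$ has height 4 and size
$$12(\pi-1)+4\pi d\le16\pi d\le n/5.$$
So (c) holds with $M=2^{\pi-1}$.

Let $T=\theta(p_c)\notin F$. The headers determine $\theta$, and the sequence $\theta(w^0),\dots,\theta(w^{\pi-1})$ is not constant. Since $\pi$ is prime, its $\pi$ cyclic shifts are distinct. Hence $T$ determines every $c_j$, and (b) holds with $Q=\pi^d$.

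Both $\pi-1$ and $d\log\pi$ are $\Omega(\sqrt{n\log n})$, so Lemma 7 completes the proof. $\square$

**Definition 6:** A class $\mathcal C$ of term trees is *defined by frequency bounds* if the following holds. Whenever $p\in\mathcal C$ and the variable labels of $q$ can be mapped injectively to variable labels of $p$ with at least the same frequency, then $q\in\mathcal C$.

Examples are the linear term trees, those with all frequencies at most $k$, and those with at most $r$ repeated variable labels.

**Corollary 1:** Let $\Lambda$ be infinite, and let $\mathcal C$ be defined by frequency bounds. With finite sets of term trees as hypotheses, the following are equivalent.

1. The index is bounded on $\mathcal C$.
2. Finite subsets of $\mathcal C$ are learnable in polynomial time from *Equivalence* and *Restricted Subset* queries.
3. Single members of $\mathcal C$ are learnable in polynomial time from *Equivalence*, *Subset* and *Membership* queries.

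*Proof.* A term tree of index at most $h$ has at most $h$ variable labels of frequency greater than $h$. So 1 implies 2 by Theorem 1 with $r=k=h$. Clearly 2 implies 3. If the index is unbounded, then for every $h\ge3$ the class $\mathcal C$ contains the family of Theorem 3 with $r=h$ and $d=h-2$. Every learner then needs time $\Omega(n^{h-2})$ for every $h$, so 3 fails. $\square$

A *string pattern* is a nonempty word over $\Lambda\cup X$. Its language consists of the words obtained by substituting nonempty words over $\Lambda$ for its variables [2]. Its size is its length.

**Corollary 2:** Over an infinite alphabet, Theorems 1, 2 and 4 and Corollary 1 hold for string patterns, with finite sets of string patterns in all hypotheses and queries.

*Proof.* Identify a pattern $\ell_1\cdots\ell_d$ with the path $\ell_1(\ell_2(\cdots\ell_d()\cdots))$. If $\theta(q)$ is a path, then $q$ and all contexts of $\theta$ are paths. Hence $\preceq$ on paths is the instance relation on string patterns, and all candidates of a path are paths. Lemma 1 holds for strings by the same proof, so *Restricted Subset* queries on paths have the same answers in both settings. Let $e_1,e_2,\dots$ list only paths. The proofs of Theorems 1 and 2 then apply unchanged.

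For the lower bounds, take two letters $a\ne b$ and encode a list by
$$w^1a\,w^2a\cdots w^da\;\;w^1b\,w^2b\cdots w^db.$$
This is a standard device from word equations [10]. The two halves differ exactly at the separators, so the string determines the list. Let the header of $x$ be the single entry $x$.

In the proof of Theorem 3, use the entries $a^{c_{ij}}x_ia^{N-c_{ij}}$, and call $\theta$ good if every $\theta(x_i)$ is a power of $a$. In the proof of Theorem 4, use $w^0=aaa$ and $w^i=x_iy_i$. Conditions (a) and (b) follow as before.

No string in $F$ contains $bb$. So in the proof of Lemma 7 we may substitute $bb$ for each variable in place of a path of five edges; this at most doubles the length. The first family has $r$ variables of frequency $2(d+1)$, and it forces $(N+1)^d$ queries or $N^r$ patterns at size $O(rdN)$. This suffices for Corollary 1. The second family forces $\pi^d$ queries or $2^{\pi-1}$ patterns at size at most $80\pi d$, which gives Theorem 4. $\square$

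## 5. Conclusion

Over an infinite alphabet, the linearity assumption of [16] can be relaxed to bounded index. Among classes defined by frequency bounds, it cannot be relaxed further while keeping polynomial time. For index $h$, the optimal degree of the polynomial in $n$ is $\Theta(h)$. Table 1 summarizes the results.

**Table 1** Deterministic learning from *Equivalence* and *Restricted Subset* queries over an infinite alphabet, with finite sets of term trees as hypotheses.

| Target class | Upper bound | Lower bound for $m=1$ |
|---|---|---|
| Linear term trees | polynomial time [16] | |
| $\mathcal{OTF}_\Lambda(r,k)$, fixed $r,k$ | polynomial time, $O(mn^{2r})$ term trees | $\Omega(n^{2r})$ term trees, given polynomially many queries |
| Index at most $h$, fixed $h\ge3$ | polynomial time, $O(m^2n^{7h+1})$ queries | time $\Omega(n^{h-2})$ |
| $\mathcal{OTF}_\Lambda$ | time $m^22^{O(\sqrt{n\log n})}$ | time $2^{\Omega(\sqrt{n\log n})}$ |

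These bounds concern the learner, which never matches a pattern against a tree. The oracles may face a harder task, since matching is NP-complete already for string patterns of frequency two [8].

We leave open whether Theorem 1 still holds when the target also has arbitrarily many repeated first-order variables in the sense of [5]. A positive answer would contain both results.

## References

[1] T.R. Amoth, P. Cull, and P. Tadepalli, "On exact learning of unordered tree patterns," Mach. Learn., vol.44, pp.211–243, 2001.

[2] D. Angluin, "Finding patterns common to a set of strings," J. Comput. Syst. Sci., vol.21, pp.46–62, 1980.

[3] D. Angluin, "Queries and concept learning," Mach. Learn., vol.2, pp.319–342, 1988.

[4] D. Angluin, "Negative results for equivalence queries," Mach. Learn., vol.5, pp.121–150, 1990.

[5] H. Arimura, H. Ishizaka, and T. Shinohara, "Learning unions of tree patterns using queries," Theor. Comput. Sci., vol.185, pp.47–62, 1997.

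[6] H. Arimura, H. Sakamoto, and S. Arikawa, "Efficient learning of semi-structured data from queries," Proc. ALT-2001, LNAI 2225, pp.315–331, 2001.

[7] J. Berstel, D. Perrin, J.-F. Perrot, and A. Restivo, "Sur le théorème du défaut," J. Algebra, vol.60, pp.169–180, 1979.

[8] H. Fernau and M.L. Schmid, "Pattern matching with variables: A multivariate complexity analysis," Inf. Comput., vol.242, pp.287–305, 2015.

[9] S.A. Goldman and S.S. Kwek, "On learning unions of pattern languages and tree patterns in the mistake bound model," Theor. Comput. Sci., vol.288, pp.237–254, 2002.

[10] J. Karhumäki, F. Mignosi, and W. Plandowski, "The expressibility of languages and relations by word equations," J. ACM, vol.47, pp.483–505, 2000.

[11] M. Kearns and L. Pitt, "A polynomial-time algorithm for learning k-variable pattern languages from examples," Proc. COLT-89, pp.57–71, 1989.

[12] S. Lange and R. Wiehagen, "Polynomial-time inference of arbitrary pattern languages," New Gener. Comput., vol.8, pp.361–370, 1991.

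[13] S. Mantaci and A. Restivo, "Codes and equations on trees," Theor. Comput. Sci., vol.255, pp.483–509, 2001.

[14] A. Marron, "Learning pattern languages from a single initial example and from queries," Proc. COLT-88, pp.345–358, 1988.

[15] S. Matsumoto and A. Shinohara, "Learning pattern languages using queries," Proc. EuroCOLT-97, LNAI 1208, pp.185–197, 1997.

[16] S. Matsumoto, T. Shoudai, T. Uchida, T. Miyahara, and Y. Suzuki, "Learning of finite unions of tree patterns with internal structured variables from queries," IEICE Trans. Inf. & Syst., vol.E91-D, no.2, pp.222–230, 2008.

[17] S. Matsumoto, Y. Suzuki, T. Shoudai, T. Miyahara, and T. Uchida, "Learning of finite unions of tree patterns with repeated internal structured variables from queries," Proc. ALT-2003, LNAI 2842, pp.144–158, 2003.

[18] G.D. Plotkin, "A note on inductive generalization," Machine Intelligence, vol.5, pp.153–163, 1970.
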